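# A Short Proof of Gaussian Universality for Rate-Distortion-Classification Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. [1] studied lossy compression under simultaneous distortion and classification constraints. Nguyen, Nguyen and Bose [2] then asked whether one encoder can serve many such constraints. Their main theorem states that, for a Gaussian source under mean squared error (MSE), a fixed Gaussian encoder achieves the whole distortion-classification region of its rate. We give a short, self-contained proof. The region is a quadrant, and the conditional-mean decoder attains its corner. The one difficult step, the converse for classification, is usually obtained from the entropy power inequality. We derive it from the chain rule applied to finitely many exchangeable variables, without Fisher information, heat flow, transport maps or smoothing.

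## 1 Introduction

Classical rate-distortion theory judges a reconstruction by its distance from the source [3]. Later frameworks add requirements on perceptual quality [4] or on the information retained about a label [1, 5]. With several requirements in play, the best encoder may depend on the operating point. Zhang et al. [6] introduced universal representations to measure the cost of fixing the encoder and changing only the decoder.

Nguyen et al. carried this question over to classification. Their main theorem [2, Theorem 5] says that the cost is zero for a Gaussian source. Their argument reduces to Gaussian reconstructions, solves a constrained optimization by cases, and builds a decoder for each boundary point. The reduction uses a moment-matching lemma that is false as stated (Appendix A.3). Some replacement is unavoidable, because the theorem implies that no reconstruction tells more about the label than a Gaussian representation of the same rate.

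In this paper, we prove the full theorem, including this extremal property, from elementary rules for entropy. We write the source as the average of $n$ exchangeable variables, arranged so that the average of the first $k$ plays the role of the label. The joint entropy of the first $j$ variables is concave in $j$, and comparing $j=k$ with $j=n$ gives the sharp converse. A single decoder then meets both converse bounds at once.

## 2 Related Work

The Gaussian rate-distortion-classification (RDC) function was computed in [1], and universal representations for Bernoulli sources are treated in [7]. Without the distortion constraint, the Gaussian problem is the Gaussian information bottleneck [8]. There, optimality of Gaussian encoders is normally deduced from the entropy power inequality (EPI); see [9]. The shortest existing route to the universality theorem that we know of is therefore to prove the EPI, pass to its conditional form by Jensen's inequality, and apply it to the label.

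The work in that route lies in the EPI. Stam's proof [10] integrates a Fisher information inequality along the heat flow. For one Gaussian summand, Guo et al. [11] use an integral representation of entropy by estimation errors, together with a single-crossing theorem. Rioul's short proof [12] smooths the densities, constructs transport maps, rotates a Gaussian pair, and makes a nonlinear change of variables. Of these ingredients, our proof keeps only the rotation invariance of independent Gaussians, and it gives the conditional statement directly. Unlike [10, 12], it covers only one Gaussian summand, which is the case needed here.

The concavity we use is Han's inequality [13] for exchangeable variables, and its one-line proof is the textbook argument for stationary processes [3, Chapter 4]. The closest earlier use of the idea known to us is by Kamath and Nair [14]. They showed that partial sums $T_k$ of i.i.d. variables satisfy $I(U;T_k)\le \frac kn I(U;T_n)$ whenever $k\le n$ and $U\to T_n\to T_k$ is a Markov chain. For Gaussians, this gives the tangent to the information bottleneck curve at rate zero. We obtain the whole curve by giving up independence and matching the added noise to the conditional entropy of the source. Such matching is the standard way to pass from Lieb's linear form of the EPI to Shannon's form [15]. The inequality itself is classical, and our contribution is its short derivation and the resulting proof of universality.

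## 3 Rate-Distortion-Classification Representations

Let $X$ be a real source with label $S$. An encoder $p_{Z|X}$ produces a representation $Z$, and a decoder $p_{\hat X|Z}$ produces a reconstruction $\hat X$. Thus $S\to X\to Z\to\hat X$ is a Markov chain.

**Distortion and classification constraints.** A reconstruction *meets* $(D,C)$ if
$$
\mathbb E[(X-\hat X)^2]\le D,\qquad h(S\mid\hat X)\le C .
$$
A pair is *feasible* if some reconstruction meets it.

**Definition 1 (Information RDC Function [1]).** For a feasible pair, $R(D,C)$ is the infimum of $I(X;\hat X)$ over reconstructions that meet $(D,C)$.

**Entropy conventions.** Logarithms are natural, and
$$
g(v)=\tfrac12\log(2\pi e v),\qquad g(0)=-\infty,
$$
is the differential entropy of $\mathcal N(0,v)$. For a square-integrable vector $Y$ and any random variable $U$, the entropy $h(Y\mid U)$ lies in $[-\infty,\infty)$, where a law without a density has entropy $-\infty$. We use only the following facts [3, Chapters 2 and 8]:

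- the chain rule and the data processing inequality;
- conditioning does not increase entropy;
- $h(MY\mid U)=h(Y\mid U)+\log|\det M|$ for an invertible matrix $M$;
- $h(Y)\le g(\mathbb E[Y^2])$ for scalar $Y$.

## 4 Gaussian Source Case

As in [2, Appendices A.1 and A.2], let $(X,S)$ be jointly Gaussian with $\sigma_X^2>0$ and $\operatorname{Cov}(X,S)=\theta_1$. Then
$$
S=aX+b+N,\qquad a=\theta_1/\sigma_X^2,\qquad N\sim\mathcal N(0,\tau),\qquad \tau=\sigma_S^2-a^2\sigma_X^2, \tag{1}
$$
where $b$ is a constant and $N$ is independent of $X$. By the Markov property, $N$ is independent of $(X,Z,\hat X)$. The next result converts uncertainty about the source into uncertainty about the label.

**Theorem 1 (Conditional EPI with a Gaussian Summand).** *Let $d,\tau\ge0$. Let $V$ be real with finite variance, let $U$ be any random variable, and let $N\sim\mathcal N(0,\tau)$ be independent of $(V,U)$. Then*
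$$
h(V\mid U)\ge g(d)\quad\Longrightarrow\quad h(V+N\mid U)\ge g(d+\tau).
$$

*Proof.* See Appendix A.1. ∎

For $r\in[0,\infty]$, with $e^{-\infty}=0$, define
$$
D_r=\sigma_X^2e^{-2r},\qquad C_r=g(a^2D_r+\tau),\qquad Q_r=\{(D,C):D\ge D_r,\ C\ge C_r\}.
$$
We will show that the quadrant $Q_r$ is exactly the region achievable at rate $r$.

## 5 Universal Representations

### 5.1 Definitions

Following [2], let $\Omega(r)$ be the set of feasible pairs with $R(D,C)\le r$. Let $\Omega(p_{Z|X})$ be the set of pairs met by some decoder applied to $Z$. Data processing gives, for every encoder,
$$
\Omega(p_{Z|X})\subseteq\Omega(I(X;Z)). \tag{2}
$$

**Definition 2 (Universal Rate and Rate Penalty [2]).** For a non-empty set $\Theta$ of feasible pairs, put
$$
R(\Theta)=\inf\{I(X;Z):\Theta\subseteq\Omega(p_{Z|X})\},\qquad r_\Theta=\sup_{(D,C)\in\Theta}R(D,C).
$$
The rate penalty is $A(\Theta)=R(\Theta)-r_\Theta$. When $r_\Theta=\infty$, we read $A(\Theta)=0$ as $R(\Theta)=r_\Theta$.

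### 5.2 Main Results

**Theorem 2 (Gaussian Universality).** *Let $(X,S)$ be jointly Gaussian, and let $\Theta$ be any non-empty set of feasible pairs. Then $A(\Theta)=0$, and every representation $Z$ that is jointly Gaussian with $X$ and has $I(X;Z)=r_\Theta$ satisfies*
$$
\Theta\subseteq\Omega(p_{Z|X})=\Omega(I(X;Z)). \tag{3}
$$
*More precisely, every representation $Z$ that is jointly Gaussian with $X$ and has $I(X;Z)=r\in[0,\infty]$ satisfies*
$$
\Omega(p_{Z|X})=\Omega(r)=Q_r, \tag{4}
$$
*and the decoder $\mathbb E[X\mid Z]$ meets every pair in this region.*

*Proof.* See Appendix A.2. ∎

The statements $A(\Theta)=0$ and (3) make up Theorem 5 of [2]. The additional conclusion shows that the decoder can be fixed along with the encoder. Since $\mathbb E[X\mid Z]$ does not depend on $S$, at a given rate the same encoder and decoder are optimal for every label jointly Gaussian with the source.

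## 6 Conclusion

For a scalar Gaussian source and a jointly Gaussian label, distortion and classification do not compete at a fixed rate. The rate bounds $h(X\mid\hat X)$ from below, this bound controls both losses, and one Gaussian reconstruction minimizes both. The classification converse requires only a rotation and the concavity of entropy along an exchangeable sequence.

## References

[1] Y. Wang, Y. Wu, S. Ma and Y.-J. A. Zhang. Task-oriented lossy compression with data, perception, and classification constraints. arXiv:2405.04144, 2024.

[2] N. Nguyen, T. Nguyen and B. Bose. A theory of universal rate-distortion-classification representations for lossy compression. arXiv:2504.09932, April 2025.

[3] T. M. Cover and J. A. Thomas. *Elements of Information Theory*, 2nd edition. Wiley, 2006.

[4] Y. Blau and T. Michaeli. Rethinking lossy compression: The rate-distortion-perception tradeoff. *ICML*, 2019.

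[5] Y. Zhang. A rate-distortion-classification approach for lossy image compression. *Digital Signal Processing*, 141:104163, 2023.

[6] G. Zhang, J. Qian, J. Chen and A. Khisti. Universal rate-distortion-perception representations for lossy compression. *NeurIPS*, 2021.

[7] N. Nguyen, T. Nguyen and B. Bose. Rate-distortion-classification representation theory for Bernoulli sources. arXiv:2601.11919, 2026.

[8] G. Chechik, A. Globerson, N. Tishby and Y. Weiss. Information bottleneck for Gaussian variables. *Journal of Machine Learning Research*, 6:165–188, 2005.

[9] Z. Goldfeld and Y. Polyanskiy. The information bottleneck problem and its applications in machine learning. arXiv:2004.14941, 2020.

[10] A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2:101–112, 1959.

[11] D. Guo, Y. Wu, S. Shamai and S. Verdú. Estimation in Gaussian noise: Properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, 57, 2011. arXiv:1004.3332.

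[12] O. Rioul. Yet another proof of the entropy power inequality. *IEEE Transactions on Information Theory*, 63, 2017. arXiv:1606.05969.

[13] T. S. Han. Nonnegative entropy measures of multivariate symmetric correlations. *Information and Control*, 36:133–156, 1978.

[14] S. Kamath and C. Nair. The strong data processing constant for sums of i.i.d. random variables. *IEEE International Symposium on Information Theory*, 2015.

[15] A. Dembo, T. M. Cover and J. A. Thomas. Information theoretic inequalities. *IEEE Transactions on Information Theory*, 37:1501–1518, 1991.

## A Theoretical Results

### A.1 Proof of Theorem 1

If $\tau=0$, there is nothing to prove. If $d=0$, use $h(V+N\mid U)\ge h(V+N\mid V,U)=g(\tau)$.

Now let $d,\tau>0$. Decreasing $d$ preserves the hypothesis, and $g(d+\tau)$ is continuous in $d$. We may therefore assume that $d/(d+\tau)=k/n$ for integers $0<k<n$.

Put $v=nd=k(d+\tau)$. Let $G_1,\dots,G_n$ be i.i.d. $\mathcal N(0,v)$, independent of $(V,U)$, and let $\bar G_j$ be the average of the first $j$. Define
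$$
Y_i=V+G_i-\bar G_n,\qquad F(j)=h(Y_1,\dots,Y_j\mid U)-j\,g(v),\qquad F(0)=0.
$$

**Evaluating $F$.** For $1\le j\le n$, take an orthogonal $j\times j$ matrix with first row $(1,\dots,1)/\sqrt j$. It maps $(G_1,\dots,G_j)$ to a vector $(\sqrt j\,\bar G_j,W_2,\dots,W_j)$ whose entries are again i.i.d. $\mathcal N(0,v)$. Every row after the first sums to zero, so it maps $(Y_1,\dots,Y_j)$ to
$$
\bigl(\sqrt j\,(V+\bar G_j-\bar G_n),\ W_2,\dots,W_j\bigr).
$$
The $W_i$ are jointly independent of $(U,V,\bar G_j,G_{j+1},\dots,G_n)$, which determines $U$ and the first coordinate. They therefore contribute $(j-1)g(v)$ to the conditional entropy, and
$$
F(j)=h(V+\bar G_j-\bar G_n\mid U)-g(v/j).
$$
This is finite: the entropy on the right is at least $h(V\mid U)>-\infty$, and the variable has finite variance. Since $\bar G_k-\bar G_n$ is a centered Gaussian of variance $v/k-v/n=\tau$, independent of $(V,U)$, we obtain
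$$
F(k)=h(V+N\mid U)-g(d+\tau),\qquad F(n)=h(V\mid U)-g(d)\ge0.
$$

**Concavity.** The $Y_i$ are exchangeable given $U$. Hence, for $1\le j<n$,
$$
h(Y_{j+1}\mid Y_1,\dots,Y_j,U)\le h(Y_{j+1}\mid Y_2,\dots,Y_j,U)=h(Y_j\mid Y_1,\dots,Y_{j-1},U).
$$
By the chain rule, the increments of $F$ are non-increasing. Thus $F(k)\ge\frac kn F(n)\ge0$, which is the claim. ∎

### A.2 Proof of Theorem 2

**Converse.** Let $\hat X$ meet $(D,C)$ with $I(X;\hat X)\le s$, where $s\in[0,\infty]$. Then
$$
h(X\mid\hat X)\ge g(\sigma_X^2)-s=g(D_s).
$$
It follows that
$$
g(D)\ge h(X-\hat X)\ge h(X\mid\hat X)\ge g(D_s),
$$
so $D\ge D_s$. By scaling, we also have $h(aX+b\mid\hat X)\ge g(a^2D_s)$, which holds trivially if $a=0$. Theorem 1 and (1) now give
$$
C\ge h(S\mid\hat X)\ge g(a^2D_s+\tau)=C_s.
$$
If $(D,C)\in\Omega(r)$ with $r<\infty$, these bounds hold for every $s>r$, and we let $s\downarrow r$. If $r=\infty$, take $s=\infty$. In both cases $\Omega(r)\subseteq Q_r$.

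**Achievability.** Let $Z$ be jointly Gaussian with $X$, with $I(X;Z)=r$, and put $\tilde X=\mathbb E[X\mid Z]$. The error $E=X-\tilde X$ is a centered Gaussian independent of $Z$. Therefore $g(\mathbb E[E^2])=h(X\mid Z)=g(D_r)$, so $\mathbb E[E^2]=D_r$. By (1),
$$
S=a\tilde X+b+(aE+N),
$$
where $aE+N\sim\mathcal N(0,a^2D_r+\tau)$ is independent of $\tilde X$. Thus $h(S\mid\tilde X)=C_r$, and $\tilde X$ meets every pair in $Q_r$. Combining this with (2) and the converse,
$$
Q_r\subseteq\Omega(p_{Z|X})\subseteq\Omega(r)\subseteq Q_r .
$$
This proves (4). Since $\Theta\subseteq\Omega(r_\Theta)$ by definition, (3) follows.

**Rate penalty.** A Gaussian representation exists at every rate $r\in[0,\infty]$, namely
$$
Z=\sqrt{1-e^{-2r}}\,X+e^{-r}\sigma_XG,
$$
with $G\sim\mathcal N(0,1)$ independent of $(X,S)$. Taking $r=r_\Theta$ in (3) gives $R(\Theta)\le r_\Theta$. Conversely, if any representation $Z'$ satisfies $\Theta\subseteq\Omega(p_{Z'|X})$, then (2) gives $r_\Theta\le I(X;Z')$. Hence $R(\Theta)=r_\Theta$. ∎

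### A.3 Remarks on the Original Statement and Proof

These remarks are not used in the proofs above. In the two examples, $X$ and $S$ are standard Gaussians.

**Moment matching.** Lemma 2 of [2] asserts that $h(S\mid\hat X)\ge h(S\mid\hat X_G)$, where $(X,\hat X_G)$ is Gaussian with the same first and second moments as $(X,\hat X)$. Take $\theta_1\ne0$ and $\hat X=X^2$. Since $\operatorname{Cov}(X,X^2)=0$, the variable $\hat X_G$ is independent of $X$, and hence of $S$. However, $\operatorname{Cov}(S^2,X^2)=2\theta_1^2\neq0$. Thus $h(S\mid\hat X)<h(S)=h(S\mid\hat X_G)$, contrary to the lemma.

**The boundary.** The middle branch of [2, Theorem 2] assigns a finite distortion at rate $r$ to values $C<C_r$. By (4), these values cannot be reached at that rate. The quadrant $Q_r$ agrees with the RDC formula of [1].

**Joint Gaussianity.** The statement of [2, Theorem 5] lists only the marginals and the covariance, while its supporting proofs assume that $(X,S)$ is jointly Gaussian. The assumption is needed. Let $S=f(|X|)$, with $f$ the increasing function that makes $S$ standard Gaussian, and let $0<r<\infty$. Adding suitable independent Gaussian noise to $S$ gives a reconstruction with $I(S;\hat X)=I(X;\hat X)=r$. A Gaussian representation $Z$ of rate $r$ has different laws given $X=x$ and $X=-x$ for $x\ne0$, so
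$$
I(S;Z)=r-I\bigl(X;Z\,\big|\,|X|\bigr)<r .
$$
Hence $\Omega(p_{Z|X})\ne\Omega(r)$ for this label.
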